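\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,xspace}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\method}{\texttt{SIG}\xspace}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\OPT}{\mathrm{OPT}_D}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\one}{\mathbf{1}}

\title{Certified Influence Minimization via a Single Tail Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence minimization asks which vertices to block so that a cascade from fixed sources reaches as little of a network as possible. For the Independent Cascade model, the \method algorithm of Chen and Wang returns a blocker set together with a certificate of its approximation ratio. Their main guarantee is that the certificate is wrong with probability at most $1/n$ on a graph with $n$ vertices. Their proof treats four confidence bounds per stage separately. Two come from Chernoff's method, and two come from the empirical Bernstein theorem of Maurer and Pontil, which rests on concentration for self-bounding functions. We give a short, self-contained proof. The key idea is that all four bounds are relaxations of one quadratic inequality, which follows by differentiating a product. The only tail bound we assume is Markov's inequality. With the algorithm and its constants unchanged, the proof gives the smaller failure probability $1/(2n)$. We also reprove the accompanying results on unbiasedness and variance.
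\end{abstract}

\section{Introduction}
\label{sec:introduction}

Removing a few vertices is a standard way to contain a rumor or an infection in a network~\cite{xie2023,sandimin2024}. Under the \textit{Independent Cascade (IC)} model~\cite{kempe2003}, the benefit of a blocker set is an average over exponentially many outcomes, so it is estimated by sampling. Chen and Wang~\cite{sig2026} recently introduced \method (Source-Integrated Greedy), in which each sample averages exactly over the edges leaving the sources. After choosing a candidate, \method uses new samples to bound its benefit from below and the optimum from above. Their Solution Quality theorem~\cite[Theorem~4]{sig2026} says that, with high probability, all these bounds are correct. This is the end-to-end guarantee for the algorithm, and it is the theorem whose proof we simplify.

The difficulty is that the width of a bound depends on the sample variance, which is computed from the same data as the sample mean. Chernoff's method must fix its parameter before seeing the data, whereas the right parameter here depends on the data. The analysis in~\cite{sig2026} therefore supplements a Chernoff calculation with the theorem of Maurer and Pontil~\cite{maurer2009}, whose proof first shows that the sample variance is concentrated.

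Our observation is that neither ingredient is needed. For observations $X_i$ with mean $\mu$, consider the product
\[
 K(\beta)=\prod_i\bigl(1+\beta(X_i-\mu)\bigr).
\]
Differentiating $K$ shows that it is unlikely to be large for \emph{any} $\beta\in[0,1/\mu]$, a fact first proved by Ming et al.~\cite{ming2026}. We may therefore choose $\beta$ after seeing the data. Differentiating $\log K$ then gives a quadratic inequality that contains both the Chernoff and the empirical Bernstein bounds of \method.

This paper makes the following contributions:
\begin{itemize}
\item We prove the Solution Quality theorem from two elementary lemmas, both proved in full. The argument uses no moment generating function, no concentration of the variance, and no submodularity.
\item We need two failure events per stage instead of four, so the failure probability improves from $1/n$ to $1/(2n)$ (Theorem~\ref{t:quality}).
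\item For completeness, we reprove the representation and variance results~\cite[Theorems~1 and~3]{sig2026}, and we obtain the tree weights by a subtraction formula.
\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preliminaries} defines the problem. Section~\ref{sec:algorithm} recalls \method. Section~\ref{sec:analysis} contains the proofs, Section~\ref{sec:comparison} compares them with the original analysis, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Our proof draws on work on node blocking, on empirical Bernstein bounds, and on testing by betting.

\paragraph{Influence Minimization}
Xie et al.\ use dominator trees to score blockers~\cite{xie2023}. The common-path lower bound comes from \texttt{SandIMIN}~\cite{sandimin2024}, and the upper bound by one selected live path comes from \texttt{CBFM}~\cite{wang2025}. The algorithm we analyze, and the original forms of all three theorems below, are due to Chen and Wang~\cite{sig2026}. Our last step, conditioning on the past and taking a union bound over stages, is also theirs. Later work on reverse flow sketches~\cite{chen2026simple} gives different algorithms and a sandwich guarantee for the residual spread. We know of no other proof of the guarantee for \method.

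\paragraph{Empirical Bernstein Bounds}
Maurer and Pontil~\cite{maurer2009} combine Bennett's inequality with a tail bound for the sample variance. They derive the latter from an inequality for self-bounding functions, proved by the entropy method~\cite{maurer2006}. The earlier bound of Audibert et al.~\cite{audibert2009} has constant $3$ in its linear term, while \method uses the constant $7/3$ of~\cite{maurer2009}.

\paragraph{Testing by Betting}
The maximal inequality~\eqref{eq:maximal} was conjectured by Wang and Zhao, and in its form for independent variables by Gaffke. Ming et al.~\cite{ming2026} prove a stronger result by stopping a demi-supermartingale of elementary symmetric polynomials. We apply their first-passage idea directly to $K$. To do so, we use the product rule and multipliers that omit one observation. These tools appear in Orabona~\cite{orabona2026}, who credits them to Zhu and Duchi~\cite{zhu2026}. We claim no priority for this step. The parameter $\beta_0$ in our proof maximizes a lower bound on $\log K$ given by Waudby-Smith and Ramdas~\cite[Appendix~B.4]{waudby2024}. Orabona and Jun~\cite{orabona2024} also derive empirical Bernstein bounds from the best constant bet; their bounds are uniform in time and carry an extra regret term. Our contribution is to combine these ideas into one short lemma whose constants cover all four bounds of \method.

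\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

Let $G=(V,E)$ be a directed graph on $n$ vertices with edge probabilities $p_e\in[0,1]$. Fix sources $S\subseteq V$ and put $C=V\setminus S$. We use the live-edge form of the IC model~\cite{kempe2003}. Each edge $e$ is \emph{live} independently with probability $p_e$, and a vertex is \emph{active} if a live path leads to it from $S$. A set $B\subseteq C$ \emph{saves} $t\in C$ if $t$ is active and $B$ meets every live path from $S$ to $t$. Paths include their endpoints.

\begin{definition}[Common-Path Set~\cite{sandimin2024}]
For $t\in C$, let $\CP(t)$ be the set of $b\in C$ such that $\{b\}$ saves $t$. The \emph{CP lower bound} is
\[
 D^-(B)=\sum_{t\in C}\Pr[B\cap\CP(t)\ne\varnothing].
\]
\end{definition}

\subsection{Problem Specification}

\begin{problem}[Influence Minimization~\cite{xie2023,sandimin2024}]
Given an integer $0\le k\le|C|$, call $B\subseteq C$ \emph{feasible} if $|B|\le k$. Find a feasible set maximizing the influence reduction
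\[
 D(B)=\sum_{t\in C}\Pr[B\text{ saves }t].
\]
\end{problem}
We fix a maximizer $B_D^*$ before any sampling and write $\OPT=D(B_D^*)$.

\subsection{Sample Mean and Variance}

For $X_1,\dots,X_N\in[0,1]$, we write $\overline X$ for their average and $s^2=\frac1N\sum_iX_i^2-\overline X^2$. The usual sample variance is $Ns^2/(N-1)\ge s^2$. Since $X_i^2\le X_i$,
\begin{equation}
 s^2\le\frac1N\sum_iX_i^2\le\overline X,
 \qquad s^2\le\overline X-\overline X^2\le\frac14.
 \label{eq:variance}
\end{equation}
Replacing every $X_i$ by $1-X_i$ leaves $s^2$ unchanged.

\section{Source-Integrated Sampling Algorithm}
\label{sec:algorithm}

This section recalls \method from~\cite{sig2026}, with minor changes of notation.

\subsection{Overview}

The inputs include a target ratio $\rho\in(0,1]$, an initial sample size $P_0\ge2$, and a stage limit $J\ge1$. Let $F$ and $R^*$ be the vertices of $C$ reachable from $S$ along one, respectively any number of, edges of positive probability. Put $M=|R^*|$. Preprocessing returns $F$ if $|F|\le k$, and otherwise returns $\varnothing$ if $k=0$ or $M=0$. In all other cases, stage $j=0,\dots,J-1$ has three steps.
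\begin{enumerate}
\item \textbf{Sample:} build weighted trees from training draws.
\item \textbf{Select:} choose a feasible $B_j$ greedily on these trees.
\item \textbf{Validate:} use $N=2^jP_0$ new draws to compute bounds $L_j$ and $U_j$, and decide whether to stop.
\end{enumerate}
The quality guarantee will use only the feasibility of $B_j$.

\subsection{Building Weighted Samples}

A \emph{draw} $(t,H)$ consists of a uniform target $t\in R^*$ and an independent live-edge graph $H$ on $C$. The edges from $S$ to $C$ are left random, and $\Pr_{t,H}$ denotes probability over them. Let $R$ be the set of vertices that reach $t$ in $H$, and let $A\subseteq R$ consist of those with a live edge from $S$. Each $a\in R$ belongs to $A$ independently, with probability $q_a=1-\prod_e(1-p_e)$, where $e$ ranges over the edges from $S$ to $a$.

Every live path from $S$ to $t$ ends with a path in $H$ from $A$ to $t$, and every such path in $H$ extends back to $S$ by one live edge. Hence $t$ is active exactly when $A\ne\varnothing$, and $B$ then saves $t$ exactly when it meets all paths in $H$ from $A$ to $t$.

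When $A\ne\varnothing$, \method selects one of these paths, $P$, by following a shortest-path tree from the first vertex of $A$ in an order determined by the draw. Put $P=\varnothing$ when $A=\varnothing$. The scores of the draw are
\begin{align*}
 \ell(B)&=\Pr\nolimits_{t,H}[B\cap\CP(t)\ne\varnothing],\\
 d(B)&=\Pr\nolimits_{t,H}[B\text{ saves }t],\\
 u(B)&=\Pr\nolimits_{t,H}[B\cap P\ne\varnothing],\\
 \pi&=\Pr\nolimits_{t,H}[A\ne\varnothing].
\end{align*}
The algorithm evaluates them exactly from products of the $q_a$ and $1-q_a$. Clearly $0\le d(B)\le\pi\le1$. Targets outside $R^*$ are almost surely inactive, so every fixed $B$ satisfies
\begin{equation}
 \E d(B)=D(B)/M.
 \label{eq:mean}
\end{equation}

Training evaluates $\ell$ on the reverse dominator tree $T$~\cite{lengauer1979}. This is the tree on $R$, rooted at $t$, in which the subtree $T_b$ consists of the vertices all of whose paths to $t$ in $H$ contain $b$.

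\subsection{Independent Validation and Stopping}

Index the validation draws of stage $j$ by $i=1,\dots,N$. For $h\in\{1,2\}$, let $f_h(B)=\sum_i\pi_i^{h-1}u_i(B)$, where $\pi_i^0=1$. For $\alpha\in[0,1]$ and $v\in C$, set
\begin{align*}
 z_v&=(1-\alpha)f_h(\{v\})
      +\alpha\bigl[f_h(B_j\cup\{v\})-f_h(B_j)\bigr],\\
 Q_{h,\alpha}&=\alpha f_h(B_j)+\mathrm{Top}_k(z),
\end{align*}
where $\mathrm{Top}_k$ adds the $k$ largest entries. Let $Q_h$ be the minimum of $N$, $\sum_i\pi_i^h$, and the values $Q_{h,\alpha}$ for $\alpha\in\{0,\frac14,\frac12,\frac34,1\}$. Then replace $Q_2$ by $\min\{Q_1,Q_2\}$, and put
\[
 y^+=\min\Bigl\{1,\frac{Q_1}N\Bigr\},\qquad
 v_*=\frac{\min\{Q_2,N/4\}}{N-1}.
\]
For the values $d_i(B_j)$, let $x^-\in[0,1]$ be any lower bound on the sample mean and $v_j$ any upper bound on the sample variance. With $\delta=1/(4nJ)$, any $c\ge\log(1/\delta)/N$, and
\[
 r(v)=\sqrt{\frac{2v\log(2/\delta)}N}+\frac{7\log(2/\delta)}{3(N-1)},
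\]
the stage computes
\begin{align*}
 L_j&=M\max\bigl\{0,\ x^--\sqrt{2cx^-},\ x^--r(v_j)\bigr\},\\
 U_j&=M\min\bigl\{1,\ y^++c+\sqrt{c^2+2cy^+},\ y^++r(v_*)\bigr\}.
\end{align*}
The middle entries are the Chernoff bounds, and the last entries are the empirical Bernstein bounds.

Let $L_j^\star$ be the largest of $L_0,\dots,L_j$, let $B_j^\star$ be the candidate of the first stage attaining it, and let $U_j^\star$ be the smallest of $U_0,\dots,U_j$. The run halts with a failure status if $L_j^\star>U_j^\star$. Otherwise, if $L_j^\star\ge\rho U_j^\star$, it returns $B_j^\star$ and reports \emph{attainment}. If the stages run out, it returns $B_{J-1}^\star$ without that claim.

\section{Analysis of Source-Integrated Sampling}
\label{sec:analysis}

We first treat the training samples and then prove the quality guarantee. The proof of that guarantee occupies Sections~\ref{sec:moments}--\ref{sec:quality} and does not use Section~\ref{sec:representation}.

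\subsection{Coverage Representation and Variance Reduction}
\label{sec:representation}

The next two proofs condense those in~\cite{sig2026}, which are already short. The only change of substance is formula~\eqref{eq:weights}.

\begin{theorem}[Common-Path Representation]
\label{t:representation}
Fix $t\in C$ and $H$. For $v\in R$, let $\lambda_v\ge0$ be the probability that $A$ is nonempty with lowest common ancestor $v$ in $T$. Then $\sum_v\lambda_v=\pi$ and, for all $B\subseteq C$,
\begin{equation}
 \ell(B)=\sum_{v\in\bigcup_{b\in B\cap R}T_b}\lambda_v.
 \label{eq:coverage}
\end{equation}
With $m_v=\prod_{a\in R\setminus T_v}(1-q_a)-\prod_{a\in R}(1-q_a)$,
\begin{equation}
 \lambda_v=m_v-\sum_{w\text{ child of }v}m_w.
 \label{eq:weights}
\end{equation}
Moreover, $\sum_{t\in C}\E_H\ell(B)=D^-(B)$, so $M\ell(B)$ is an unbiased estimate of $D^-(B)$ on a random draw.
\end{theorem}
\begin{proof}
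We have $\CP(t)\subseteq R$. For $b\in R$, the event $b\in\CP(t)$ is the event $\varnothing\ne A\subseteq T_b$, which says that $A$ is nonempty with lowest common ancestor in $T_b$. Taking the union over $b\in B\cap R$ gives~\eqref{eq:coverage}. Taking a single $b$ gives
\[
 \sum_{v\in T_b}\lambda_v
 =\Pr\nolimits_{t,H}[A\subseteq T_b]-\Pr\nolimits_{t,H}[A=\varnothing]=m_b.
\]
This yields~\eqref{eq:weights} and, for $b=t$, the total $\pi$. The last claim is the law of total probability, since targets outside $R^*$ contribute zero.
\end{proof}

In preorder, $R\setminus T_v$ is a prefix together with a suffix. Prefix and suffix products therefore give all weights in $O(|R|)$ exact arithmetic operations, without the three-state recursion of~\cite[Lemma~4]{sig2026}.

\begin{theorem}[Variance Reduction]
For finitely many fixed blocker sets, let $I$ be the vector of indicators that they meet $\CP(t)$, and let $\bar I=\E[I\mid t,H]$ be the vector of their scores $\ell$. Then $\Cov(I)-\Cov(\bar I)$ is positive semidefinite.
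\end{theorem}
\begin{proof}
This is the Rao--Blackwell argument. The vector $I-\bar I$ has mean zero given $(t,H)$, so it is uncorrelated with $\bar I$. Thus $\Cov(I)-\Cov(\bar I)=\Cov(I-\bar I)$.
\end{proof}

\subsection{Bounds on the Sample Moments}
\label{sec:moments}

The algorithm cannot observe $d_i(B_D^*)$. One pointwise inequality, a form of weak duality for maximum coverage, shows that $Q_1$ and $Q_2$ control these values.

\begin{lemma}[Moment Bounds]
\label{l:moments}
On every validation batch, $\sum_id_i(B)^h\le Q_h$ for all feasible $B$ and $h\in\{1,2\}$.
\end{lemma}
\begin{proof}
Fix a draw and let $\xi=\one\{B_j\cap P\ne\varnothing\}$. A set that saves $t$ meets $P$, so
\begin{equation}
 \one\{B\text{ saves }t\}\le\alpha\xi+\sum_{v\in B}(1-\alpha\xi)\one\{v\in P\}.
 \label{eq:pointwise}
\end{equation}
Average over the source edges. As $1-\alpha\xi=(1-\alpha)+\alpha(1-\xi)$, the term for $v$ becomes
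\[
 (1-\alpha)u(\{v\})+\alpha\bigl[u(B_j\cup\{v\})-u(B_j)\bigr]\ge0.
\]
Multiplying by $\pi^{h-1}\ge d(B)^{h-1}$ and summing over the batch gives
\[
 \sum_id_i(B)^h\le\alpha f_h(B_j)+\sum_{v\in B}z_v\le Q_{h,\alpha}.
\]
The other entries in the minima defining $Q_h$ are upper bounds because $d_i(B)^2\le d_i(B)\le\pi_i\le1$.
\end{proof}

\subsection{A Single Tail Inequality}
\label{sec:tail}

The next lemma replaces both concentration arguments of the original analysis. For $\delta\in(0,1)$ and $v\ge0$, put
\[
 c_0=\frac{\log(1/\delta)}N,\qquad g(v)=c_0+\sqrt{c_0^2+2c_0v}.
\]
Thus $g(v)$ is the positive root of $x^2=2c_0(v+x)$.

\begin{lemma}[Tail Inequality]
\label{l:tail}
Let $X_1,\dots,X_N\in[0,1]$ be independent with common mean $\mu$. With probability at least $1-\delta$,
\begin{equation}
 \overline X-\mu\le\min\Bigl\{\sqrt{2c_0\overline X},\ g(s^2)\Bigr\}.
 \label{eq:tail}
\end{equation}
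\end{lemma}
\begin{proof}
If $\mu=0$, all $X_i$ vanish almost surely, so assume $\mu>0$. Put $Y_i=X_i-\mu$. For $0\le\beta\le1/\mu$, let
\[
 K(\beta)=\prod_{i=1}^N(1+\beta Y_i),
\]
and let $K_i$ be this product without its $i$th factor. All factors are nonnegative.

\emph{Step 1: differentiate $K$.}
Let $\tau$ be the first point at which $K$ reaches $1/\delta$, with $\tau=1/\mu$ if there is none. Define $\tau_i$ from $K_i$ in the same way. If $Y_i\ge0$, then $K\ge K_i$ throughout, so $\tau\le\tau_i$. If $Y_i\le0$, then $K\le K_i$, so $\tau\ge\tau_i$. Since $K'=\sum_iY_iK_i$ and $K_i\ge0$,
\[
 K(\tau)=1+\sum_iY_i\int_0^{\tau}\!K_i\ \le\ 1+\sum_iY_i\int_0^{\tau_i}\!K_i .
\]
The $i$th integral on the right is bounded and independent of $Y_i$, and $\E Y_i=0$. Hence $\E K(\tau)\le1$, and Markov's inequality gives
\begin{equation}
 \Pr\Bigl[\max_{0\le\beta\le1/\mu}K(\beta)\ge1/\delta\Bigr]\le\delta.
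 \label{eq:maximal}
\end{equation}

\emph{Step 2: differentiate $\log K$.}
We prove~\eqref{eq:tail} whenever $K<1/\delta$ on $[0,1/\mu]$. We may assume that $\Delta=\overline X-\mu$ is positive. Set
\[
 W=\frac1N\sum_iY_i^2>0,\qquad
 \Gamma=\frac1N\sum_iX_iY_i=W+\mu\Delta,
\]
and $\beta_0=\Delta/\Gamma<1/\mu$. On $[0,\beta_0]$, every factor of $K$ is at least $1-\beta_0\mu=W/\Gamma$, so
\[
 (\log K)'(\beta)=\sum_i\Bigl(Y_i-\frac{\beta Y_i^2}{1+\beta Y_i}\Bigr)\ge N(\Delta-\beta\Gamma).
\]
Integrating over $[0,\beta_0]$ gives $N\Delta^2/(2\Gamma)\le\log K(\beta_0)<Nc_0$. Therefore
\begin{equation}
 \Delta^2\le2c_0\Gamma.
 \label{eq:quadratic}
\end{equation}
Now $\Gamma\le\overline X$ because $Y_i\le1$, and also $\Gamma=s^2+\overline X\Delta\le s^2+\Delta$. Substituting these two estimates into~\eqref{eq:quadratic} gives the two bounds in~\eqref{eq:tail}.
\end{proof}

\subsection{Solution Quality}
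\label{sec:quality}

We apply Lemma~\ref{l:tail} twice per stage. The result is~\cite[Theorem~4]{sig2026} with $1/(2n)$ in place of $1/n$.

\begin{theorem}[Solution Quality]
\label{t:quality}
Suppose that each validation batch, conditioned on everything computed before it, consists of independent draws. With probability at least $1-1/(2n)$, all completed stages $j$ satisfy
\begin{equation}
 L_j^\star\le D(B_j^\star)\le\OPT\le U_j^\star.
 \label{eq:quality}
\end{equation}
In particular, attainment is reported for a set of value below $\rho\,\OPT$ with probability at most $1/(2n)$. Any set returned by preprocessing is optimal.
\end{theorem}
\begin{proof}
Condition on a history that reaches the validation of stage $j$. This fixes $B_j$. The function $g$ is increasing, and $g(v)\le\sqrt{2c_0v}+2c_0\le r(v)$.

\emph{The candidate.} Take $X_i=d_i(B_j)$, with mean $\mu=D(B_j)/M$ by~\eqref{eq:mean}. By Lemma~\ref{l:tail}, with probability at least $1-\delta$,
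\[
 \mu\ge\max\Bigl\{0,\ \overline X-\sqrt{2c_0\overline X},\ \overline X-g(s^2)\Bigr\}\ge\frac{L_j}M.
\]
The second inequality holds because $\overline X\ge x^-$, $s^2\le v_j$, $c_0\le c$, and $\max\{0,x-\sqrt{2c_0x}\}$ is nondecreasing in $x\ge0$.

\emph{The optimum.} Take $X_i=d_i(B_D^*)$, with mean $\mu=\OPT/M$. Lemma~\ref{l:moments} and~\eqref{eq:variance} give $\overline X\le y^+$ and $s^2\le\min\{y^+,v_*\}$. Lemma~\ref{l:tail}, applied to $1-X_i$, gives $\mu\le\overline X+g(s^2)$ with probability at least $1-\delta$. In that case,
\[
 \mu\le\min\bigl\{1,\ y^++g(y^+),\ y^++g(v_*)\bigr\}\le\frac{U_j}M.
\]

By a union bound, $L_j\le D(B_j)$ and $\OPT\le U_j$ hold at all completed stages, except with probability at most $2J\delta=1/(2n)$. The pair $(B_j^\star,L_j^\star)$ comes from one of these stages, as does $U_j^\star$, and $B_j^\star$ is feasible. This proves~\eqref{eq:quality}. Under~\eqref{eq:quality}, the stopping test implies $D(B_j^\star)\ge\rho\,\OPT$.

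Finally, blocking $F$ almost surely leaves only $S$ active, so $F$ is optimal whenever it is feasible. If $k=0$ or $M=0$, every feasible set has value zero.
\end{proof}

The proof uses $r$ only through $g\le r$. Thus the original guarantee $1-1/n$ remains valid if \method takes $\delta=1/(2nJ)$ and uses the smaller radius $g$ in place of $r$.

\section{Comparison with the Original Analysis}
\label{sec:comparison}

\begin{table}[t]
\caption{Ingredients of the two proofs of solution quality.}
\label{tab:comparison}
\centering
\footnotesize
\begin{tabular}{@{}p{0.22\columnwidth}p{0.42\columnwidth}p{0.25\columnwidth}@{}}
\toprule
Task & Chen and Wang~\cite{sig2026} & This paper\\
\midrule
Empirical Bernstein bounds & Cited from~\cite{maurer2009}, which uses Bennett's inequality and self-bounding concentration~\cite{maurer2006} & Lemma~\ref{l:tail}\\
\addlinespace
Chernoff bounds & Moment generating function, rate-function estimate, and two inversions & The same lemma, on the same events\\
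\addlinespace
Sample moments & Sandwich theorem and a mixture of two submodular bounds & Inequality~\eqref{eq:pointwise}\\
\addlinespace
Events per stage & Four & Two\\
\addlinespace
Failure bound & $1/n$ & $1/(2n)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} lists what each proof requires. The main saving is in the first row. The original route bounds the error of the sample mean in terms of the true variance, and then needs a second, deeper theorem to compare the true and sample variances. In our proof the true variance never appears. The Chernoff bounds, which have their own derivation in~\cite[Section~IV-F]{sig2026}, cost only the two further estimates $\Gamma\le\overline X$ and $s^2\le\overline X$. Nor do we rely on the theorem of~\cite{ming2026}: the comparison of $\tau$ with $\tau_i$ proves the part of it that we need.

\section{Conclusion}
\label{sec:conclusion}

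We proved that the certificates of \method are valid using one counting inequality for a live path and one tail inequality obtained by differentiating a product. The proof covers the algorithm with its published constants and halves the bound on its failure probability. It also justifies a smaller confidence radius. We have not run experiments, and it remains to be measured how often this radius saves a sampling stage.

\end{document}
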